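\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}{\frac1N\sum_{i=1}^N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\diam}{diam}

\title{Distributed Curvature-Accumulating Newton Method:\\
$\tO(\eps^{-2/7})$ Rounds at the Communication Cost\\ of Polylogarithmically Many Hessians}
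\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present \textsc{DisCan}, a randomized second-order method for minimizing an
average of convex functions on $\R^d$ with Lipschitz Hessians over a network.
Hu, Xie, Yuan, and Zhang reach $\|\nabla f\|\le\eps$ in $\cO(\eps^{-1})$
iterations and $\tO((1-\rho)^{-1}\eps^{-1})$ neighbor rounds, where $1-\rho$ is
the spectral gap. They assume bounded iterates and send $\tO(d^2\eps^{-1})$
numbers over each link. Without that assumption, \textsc{DisCan} needs
$\tO(\eps^{-2/7})$ iterations and $\tO((1-\rho)^{-1/2}\eps^{-2/7})$ rounds, and
each link carries only $\tO(d^2+d\eps^{-2/7})$ numbers during the entire run.
The optimal centralized rate is thus attained while the matrix traffic is that
of polylogarithmically many Hessians. More generally, for $1\le m\le d$, messages
of $\cO(d^2/m)$ numbers give $\tO(m+\eps^{-2/7})$ rounds on a fixed network.
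Sending one Hessian every $m$ steps, as lazy methods do, gives
$\tO(m+m^{1/7}\eps^{-2/7})$. The proof uses a quadratic minorant built from the
square of the Hessian. We accumulate these minorants in the metric of an
accelerated scheme and show that a Newton system which a small sketch fails to
solve must enlarge the determinant of that metric.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $N$ agents be the nodes of a connected graph, and let agent $i$ hold a convex
function $f_i$. Using only messages between neighbors, the agents are to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f(x):=\avg f_i(x).
\end{equation}
Communication has two costs: the number of rounds, and the number of scalars
that cross a link. Newton-type methods lower the first at the expense of the
second, since a Hessian has $\Theta(d^2)$ entries.

The \textsc{DisGrem} method of Hu, Xie, Yuan, and Zhang~\cite{hu} brings the
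regularized Newton step of Mishchenko~\cite{mishchenko} to this setting. Their
main result, \cite[Theorem~5.20]{hu}, states that if the iterates stay bounded,
then $\|\nabla f\|\le\eps$ is reached in $\cO(\eps^{-1})$ iterations and
$\cO((1-\rho)^{-1}\eps^{-1}\log(1/\eps))$ rounds. Here $\rho$ is the mixing rate
of the network. Every iteration transmits full matrices.

On a single machine, the optimal second-order rate is $\eps^{-2/7}$
\cite{ms,ass,kg,carmon,dvurechensky}. This rate is easy to transfer to a fixed
network, up to logarithms, by summing Hessians along a spanning tree. The price is
$d^2\eps^{-2/7}$ scalars per link. Lazy methods reuse old Hessians and bring the
matrix traffic down to $\tO(d^2)$, but then need $\eps^{-1/3}$
steps~\cite{lazyopt}. We show that one does not have to choose between the two.

There are two obstacles. The first is that an accelerated method moves fast.
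Between consecutive iterates the Hessian can change in every direction, and by
much more than the regularization parameter, so a shared approximation goes stale
at once. The second is that, if $T$ iterations are to cost $d^2$ scalars in all,
each may spend only $d^2/T$. A sketch of that size solves a Newton system only
when the system has about $d/\sqrt T$ stiff directions or fewer. We handle both
by letting the regularizer grow. Convexity implies that a direction in which
large curvature has once been seen can be regularized more heavily from then on,
with no loss of speed.

Our contributions are the following.
\begin{itemize}
\item \textbf{Acceleration with accumulated curvature.}
We prove a quadratic minorant that involves the square of the Hessian and holds
at long range (Lemma~\ref{lem:minorant}). It yields an accelerated scheme with a
nondecreasing metric and a provably bounded trajectory.
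\item \textbf{An amortized bound on hard Newton systems.}
The effective rank of a Newton system is charged to the growth of the
log-determinant of the metric (Lemma~\ref{lem:growth}).
\item \textbf{An additive trade-off between rounds and bandwidth.}
With messages of $bd$ scalars, $\tO(\eps^{-2/7}+d/b)$ network averages suffice
(Theorem~\ref{thm:main}). Balancing the two terms gives the last row of
Table~\ref{tab:compare}.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Costs on a fixed network, without logarithmic factors or problem
constants. A dagger marks a bound for the objective gap; the others are for the
gradient norm. Rows three to five are centralized methods run over a spanning tree.}
\label{tab:compare}
\small
\begin{tabular}{lcc}
\toprule
Method & Rounds & Scalars per link\\
\midrule
\textsc{DisGrem}, assuming bounded iterates \cite{hu} & $\eps^{-1}$ & $d^2\eps^{-1}$\\
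Decentralized cubic Newton$^\dagger$ \cite{agafonov} & $\eps^{-1/2}$ & $d^2\eps^{-1/2}$\\
Near-optimal tensor method \cite{dvurechensky} & $\eps^{-2/7}$ & $d^2\eps^{-2/7}$\\
Lazy Hessians with period $\eps^{-1/3}$\,$^\dagger$ \cite{lazyopt} & $\eps^{-1/3}$ & $d^2+d\eps^{-1/3}$\\
Cutting planes$^\dagger$ \cite{vaidya} & $d$ & $d^2$\\
\textsc{DisCan} (Theorem~\ref{thm:main}) & $\eps^{-2/7}$ & $d^2+d\eps^{-2/7}$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:prelim} fixes
the model, Section~\ref{sec:alg} gives the method, and Section~\ref{sec:theory}
states the analysis. Appendix~\ref{app:linalg} treats two linear-algebra
subroutines, and Appendix~\ref{app:proofs} contains the remaining proofs.

\section{Related work}\label{sec:related}

\noindent\textbf{Second-order methods over networks.}
Besides~\cite{hu}, global rates are given by Uribe and Jadbabaie~\cite{uribe},
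who solve cubic subproblems by an inner distributed method, and by Daneshmand et
al.~\cite{daneshmand}, who use similarity of the local Hessians in place of
transmitting them. Agafonov et al.~\cite{agafonov} reach an objective gap $\eps$
in $\tO(\eps^{-1/2})$ rounds, also on time-varying graphs. They send full
Hessians, except for generalized linear models. We assume neither similarity nor
special structure. Aggregation along a spanning tree is standard; see Scaman et
al.~\cite{scaman}.

\medskip\noindent\textbf{Optimal acceleration.}
The exponent $2/7$ is due to Monteiro and Svaiter~\cite{ms}. Their logarithmic
overhead was removed in~\cite{kg,carmon}, and the gradient norm is treated by
regularization in~\cite{dvurechensky}. For the objective gap, the exponent is
optimal among deterministic~\cite{ass} and randomized~\cite{garg} methods. Our
outer loop uses the relative error condition of~\cite{ms} and the momentum
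damping of Carmon et al.~\cite{carmon}, written as an estimate
sequence~\cite{nesterov}.

\medskip\noindent\textbf{Lazy, compressed, and inexact Hessians.}
This is the closest line of work. Doikov, Chayti, and Jaggi~\cite{lazy} evaluate
one Hessian every $m$ steps. Chen et al.~\cite{lazyacc} accelerate this to
$\tO(m+m^{13/21}\eps^{-2/7})$ steps. Zhang, Chen, Liu, and Zhang~\cite{lazyopt}
settle the complexity of the lazy oracle, which is $m+m^{1/7}\eps^{-2/7}$ up to
logarithms. Over a network such a method sends $\cO(d+d^2/m)$ scalars per step on
average. At the same bandwidth we remove the factor $m^{1/7}$. The lazy lower
bound does not apply, because our agents evaluate their own Hessians at every
iteration and save only on transmission. Compressed Hessians are studied
in~\cite{fednl}, and in~\cite{compressed} with a global $\cO(k^{-2})$ rate. With
Hessian error $\delta$, the optimal complexity is
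$\Theta((\delta/\eps)^{1/2}+\eps^{-2/7})$~\cite{aine}.

\medskip\noindent\textbf{Sketching and determinant potentials.}
Our two subroutines adapt known tools, and we include proofs in the form we need.
One combines randomized subspace iteration~\cite{hmt} with a Nystr\"om
update~\cite{ftu}. The other is the multi-level sketched preconditioning of
Derezi\'nski, Musco, and Yang~\cite{dmy}, applied with the randomized orthogonal
transforms of Ailon and Chazelle~\cite{ac}. Summing quadratic minorants and
charging progress to a log-determinant is the idea behind the online Newton
step~\cite{hazan}, where the minorants come from exp-concavity. What we add is a
minorant that comes from Hessian continuity, and its use to bound the total
difficulty of the Newton systems.

\section{Preliminaries and assumptions}\label{sec:prelim}

\subsection{Network model and notation}

Vectors carry the Euclidean norm. For matrices, $\|\cdot\|$ is the spectral norm
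and $\|\cdot\|_F$ the Frobenius norm. For symmetric $A$, we write
$e_1(A)\ge e_2(A)\ge\cdots$ for its eigenvalues and $A_+$ for its positive part.
For $A\succeq0$ we set $\|u\|_A^2:=u^\top Au$ and define the
\emph{effective rank}
\[
\eff(A):=\sum_j\min\{1,e_j(A)^2\}.
\]

The graph $\mathcal G$ on $\{1,\dots,N\}$ is fixed and undirected. Fix an integer
$b\in\{1,\dots,d\}$. In a \emph{round}, an agent may send at most $bd$ scalars to
each neighbor. Arithmetic is exact.

At the start, agent~1 floods the graph to build a breadth-first tree, which takes
$\cO(\diam\mathcal G)$ rounds. In an \emph{exchange}, all agents learn either the
average of local arrays of at most $bd$ scalars, or one such array drawn at
random by agent~1. Summing up the tree and broadcasting down does this in
$2\diam\mathcal G$ rounds, with at most $2bd$ scalars per link.

An object is \emph{common} if all agents know it. A matrix $A=\avg A_i$ is
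\emph{distributed} if agent $i$ knows $A_i$. One exchange multiplies a distributed
$d\times d$ matrix by $b$ common vectors. The method uses no mixing matrix, and
the next classical fact serves only for comparison with~\cite{hu}.

\begin{lemma}\label{lem:diam}
Let $W$ be symmetric and doubly stochastic, with $W_{ij}=0$ for distinct
nonadjacent $i,j$. If $\rho:=\|W-\frac1N\mathbf 1\mathbf 1^\top\|<1$, then
$\diam\mathcal G=\cO((1-\rho)^{-1/2}\log(2N))$.
\end{lemma}

\subsection{Assumptions}

\begin{assumption}\label{ass:main}
(i) Every $f_i\colon\R^d\to\R$ is convex and twice differentiable, and
$\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le L_2\|x-y\|$ for all $x,y$.
(ii) The graph $\mathcal G$ is connected.
(iii) The function $f$ has a minimizer $x_\star$.
\end{assumption}

\begin{remark}
These conditions follow from \cite[Assumption~3.1]{hu}. We do not need the
coercivity, the globally Lipschitz gradients, or the bounded iterates assumed in
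that paper.
\end{remark}

\section{The \textsc{DisCan} algorithm}\label{sec:alg}

\subsection{Design motivation}

This subsection is informal and is not used in the proofs. Scale the problem so
that the initial gap and distance are both $1$. An optimal method then halves the
gap in $T\approx L_2^{2/7}$ Newton steps with regularizer
$\lambda I$, $\lambda\approx T^2$.

\medskip\noindent\textbf{1. Curvature that can be kept.}
The Taylor model with Hessian $H$ is not a lower bound far from its center. The
model with Hessian of order $H^2(H+L_2I)^{-1}$ is one. Putting it into the
estimate sequence lets us add $H^2(H+hI)^{-1}$ permanently to the regularizer
$B$, where $h\approx L_2/T\approx\sqrt T\lambda$.

\medskip\noindent\textbf{2. Few stiff directions.}
In each direction where $H$ exceeds $B$, this update multiplies $B$ by
$1+\Omega(T^{-1/2})$. Since $\log\det B$ can grow by only $\tO(d)$, a typical one
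of the $T$ steps has $\tO(d/\sqrt T)$ such directions.

\medskip\noindent\textbf{3. Paying the square of the rank.}
Transmitting $\kappa$ stiff directions would cost $\kappa d$ scalars. A two-sided
sketch solves the system with only $\tO(\kappa^2+d)$, and
$T\kappa^2=d^2$ for $\kappa=d/\sqrt T$. The matrix $B$ stays distributed. Because
it only grows, a common approximation $P$ can be maintained with $\tO(d)$
successful rank-one corrections.

\subsection{\textsc{DisCan}: full algorithm}

The input consists of a common point $x^0$, positive numbers $M\ge L_2$ and
$R\ge\|x^0-x_\star\|$, a tolerance $\eps>0$, and a failure probability
$\delta\in(0,1)$. Corollary~\ref{cor:unknown} removes the need to know $R$. Set
\begin{equation}\label{eq:params}
\begin{gathered}
T:=\max\bigl\{4,\lceil(8MR^2/\eps)^{2/7}\rceil\bigr\},\qquad
r:=RT^{-3/2},\qquad h:=14MR/T,\qquad \kappa:=\sqrt{bd},\\
L:=\avg\|\nabla^2f_i(x^0)\|+8MR+\frac\eps R,\qquad
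\Gamma:=1+\frac{36LR}\eps,\qquad \Lambda:=\log\frac{d\Gamma}\delta,\\
\mu_\star:=\frac\eps{2R},\qquad J:=\lceil\log_2(L/\mu_\star)\rceil,\qquad
k_{\max}:=\bigl\lceil400T+1100\sqrt{Td/b}\,\log\Gamma\bigr\rceil.
\end{gathered}
\end{equation}
Let $a_{\min}$ be the largest power of two not exceeding $1/(2d\Gamma)$. For
$H\succeq0$ put $\cK(H):=H^2(H+hI)^{-1}$.

\textsc{DisCan} computes $x^{j+1}:=\textsc{Epoch}(x^j,\mu_j)$ for
$j=0,\dots,2J$, where $\mu_j:=\max\{2^{J-j},1\}\mu_\star$, and returns
$\hat x:=x^{2J+1}$. An epoch with parameter $\mu$ works on
\[
F_i(z):=f_i(z)+\tfrac\mu2\|z-x^0\|^2,\qquad F:=\avg F_i,\qquad
\lambda:=\tfrac12\mu T^2.
\]
Agent $i$ stores a quadratic $\psi_{i,k}$ with Hessian $\frac2TB_{i,k}$. Dropping
the index $i$ denotes the average over agents. The subroutines \textsc{Refine}
and \textsc{Solve} are defined in Appendix~\ref{app:linalg}.

\begin{algorithm}[H]
\caption{$\textsc{Epoch}(x_0,\mu)$}\label{alg:epoch}
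\small
\begin{algorithmic}[1]
\State $k\gets0$, $A_0\gets T$, $P\gets\lambda I$, $B_{i,0}\gets\lambda I$,
$\psi_{i,0}(z)\gets\frac\lambda T\|z-x_0\|^2$.
\While{$A_k<12T$}
\State \textbf{(A) Preconditioner.} $P\gets\textsc{Refine}(P,B_k)$.
\State \textbf{(B) Extrapolation.} Starting at $x_0$, apply
$z\gets z-\frac T{20}P^{-1}\nabla\psi_k(z)$ a total of $q$ times to get $\tilde v_k$.
\Statex\qquad $y_k\gets(A_kx_k+\tilde v_k)/(A_k+1)$,\quad
$H_i\gets\nabla^2F_i(y_k)$,\quad
$Z_i\gets\bigl(P^{-1/2}(H_i-\lambda I)P^{-1/2}\bigr)_+$.
\State \textbf{(C) Newton trials.} For $a=a_{\min},2a_{\min},\dots,1$, until the first rejection:
\Statex\qquad $X\gets P^{-1/2}(B_k+aH)P^{-1/2}$,\quad $c\gets-aP^{-1/2}\nabla F(y_k)$,
\Statex\qquad $u\gets\textsc{Solve}(X,aZ,c)$,\quad $s(a)\gets P^{-1/2}u$.
\Statex\qquad Accept if $\|Xu-c\|\le\frac14\|u\|$ (\emph{residual test}) and
$\|s(a)\|\le r$ (\emph{length test}).
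\Statex\qquad Let $a_k$ be the last accepted value, $s_k\gets s(a_k)$, and $p_k\gets y_k+s_k$.
\State \textbf{(D) Updates.} With $K_{i,k}\gets\cK(\nabla^2F_i(p_k))$, set
\Statex\qquad $\psi_{i,k+1}(z)\gets\psi_{i,k}(z)+a_k\bigl[F_i(p_k)+\ip{\nabla F_i(p_k)}{z-p_k}
+\frac1T\|z-p_k\|_{K_{i,k}}^2\bigr]$,
\Statex\qquad $B_{i,k+1}\gets B_{i,k}+a_kK_{i,k}$,\quad $A_{k+1}\gets A_k+a_k$,
\Statex\qquad $x_{k+1}\gets\bigl[(1-a_k)A_kx_k+a_k(A_k+1)p_k\bigr]/A_{k+1}$,\quad $k\gets k+1$.
\EndWhile
\State \Return $x_k$.
\end{algorithmic}
\end{algorithm}

The run \emph{aborts} in three cases: a trial with $a=a_{\min}$ is rejected; an
epoch would exceed $k_{\max}$ iterations; or an epoch would exceed
$k_{\max}+(d/b)\log_2\Gamma$ passes of \textsc{Refine}. Let $n_{\max}$ be the
largest total number of \textsc{Refine} passes and \textsc{Solve} calls that
these limits allow. Set
\begin{equation}\label{eq:q}
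\delta_0:=\delta/n_{\max},\qquad
q:=\bigl\lceil C_0\log(d\Gamma k_{\max}/\delta_0)\bigr\rceil,
\end{equation}
where $C_0$ is a sufficiently large absolute constant. Since $T\le\Gamma$, each
of $J$, $\log(1/a_{\min})$, and $q$ is $\cO(\Lambda)$.

\subsection{Communication cost per iteration}\label{ssec:cost}

The iterates, the weights, and $P$ are common. The matrices $B_k$, $H$, $Z$, and
$X$ are distributed and are never assembled. A pass of \textsc{Refine} takes
$\cO(\Lambda)$ exchanges, as does step~(B). Step~(C) takes one exchange for
$\nabla F(y_k)$ and makes $\cO(\Lambda)$ trials, each of $\cO(\Lambda^6)$
exchanges by Proposition~\ref{prop:solve}. Step~(D) is local. In every iteration,
each agent evaluates its derivatives at two points.

\section{Convergence analysis}\label{sec:theory}

Assumption~\ref{ass:main} is in force throughout. The minorant
(\S\ref{ssec:minorant}) and the inexact Newton condition (\S\ref{ssec:newton})
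give a potential inequality (\S\ref{ssec:descent}). That inequality bounds the
trajectory and the number of failed length tests. The subroutine guarantees
(\S\ref{ssec:sub}) and a determinant estimate (\S\ref{ssec:growth}) bound the
number of failed residual tests. Theorem~\ref{thm:main} adds up these counts.

Within an epoch, $z_\star$ is the minimizer of $F$, $F_\star:=F(z_\star)$, and
$v_k$ is the minimizer of $\psi_k$. We will use
\begin{equation}\label{eq:facts}
\|z_\star-x^0\|\le R,\qquad Mr\le\frac\lambda2,\qquad
\eta:=\frac h\lambda\le7\sqrt T,\qquad
\nabla^2F(z)\preceq3LI\ \text{ if }\|z-x^0\|\le8R.
\end{equation}
The first bound follows from $F(z_\star)\le F(x_\star)$, and the next two from
$T^{7/2}\ge4MR/\mu$. For the last, $\nabla^2f\preceq LI$ on that ball and
$\mu\le2L$.

\subsection{A quadratic minorant}\label{ssec:minorant}

\begin{lemma}\label{lem:minorant}
Let $\phi$ be convex with $M$-Lipschitz Hessian, let $H=\nabla^2\phi(p)$, and let
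$R'>0$. If $\|u\|\le R'$, then
\[
\phi(p+u)\ge\phi(p)+\ip{\nabla\phi(p)}u
+\tfrac14\,u^\top H^2\bigl(H+\tfrac12MR'I\bigr)^{-1}u .
\]
For $R'=7R$, the last term is at least $\frac1T\|u\|_{\cK(H)}^2$.
\end{lemma}

\subsection{Guarantees for the subroutines}\label{ssec:sub}

\begin{proposition}\label{prop:refine}
Let $P$ be common and $B$ distributed, with $0\prec P\preceq B$. A pass of
\textsc{Refine} takes $\cO(\Lambda)$ exchanges and yields a common $P^+$ with
$P\preceq P^+\preceq B$. If the pass is not the last one, then
$\det P^+\ge2^b\det P$. The probability that it is the last one and
$B\not\preceq10P^+$ is at most $\delta_0$.
\end{proposition}

\begin{proposition}\label{prop:solve}
For distributed $X,E$ and common $c$, the call $\textsc{Solve}(X,E,c)$ takes
$\cO(\Lambda^6)$ exchanges. Suppose that
\begin{equation}\label{eq:solvehyp}
I\preceq X\preceq\Gamma I,\qquad E\succeq0,\qquad0\preceq X-E\preceq11I,
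\end{equation}
and that $\eff(E)\le\kappa$. Then the output satisfies
$\|Xu-c\|\le\frac14\|u\|$ with probability at least $1-\delta_0$.
\end{proposition}

Call a run \emph{regular} if neither exceptional event ever occurs. Every pass
and every call draws fresh randomness, so a run is regular with probability at
least $1-\delta$. In a regular run, after step~(A),
\begin{equation}\label{eq:PB}
\lambda I\preceq P\preceq B_k\preceq10P.
\end{equation}

\subsection{Inexact Newton condition}\label{ssec:newton}

\begin{lemma}\label{lem:newton}
Write $B=B_k$, and suppose that $s=s(a)$ passes the residual test.
\begin{enumerate}
\item[(i)] We have $\|s\|_B\le\frac43a\|\nabla F(y_k)\|_{B^{-1}}$. If $s(2a)$ also
passes the residual test, then $\|s(2a)\|_B\le\frac{10}3\|s\|_B$.
\item[(ii)] If $\|s\|\le r$ and $g:=\nabla F(y_k+s)$, then
$-a\ip gs\ge\frac12a^2\|g\|_{B^{-1}}^2+\frac38\|s\|_B^2$.
\end{enumerate}
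\end{lemma}

\subsection{Descent and bounded trajectory}\label{ssec:descent}

\begin{proposition}\label{prop:descent}
In a regular run, consider an epoch whose starting point satisfies
\begin{equation}\label{eq:start}
F(x_0)-F_\star\le\tfrac12\mu D^2\qquad\text{for some }0<D\le2R.
\end{equation}
At every index $k$ that the epoch reaches, $B_k\preceq\Gamma\lambda I$ and
\begin{equation}\label{eq:potential}
A_k\bigl(F(x_k)-F_\star\bigr)+\frac1T\|v_k-z_\star\|_{B_k}^2
+\frac{3T}8\sum_{l<k}\|s_l\|_{B_l}^2\le\frac32T\mu D^2.
\end{equation}
Moreover, every trial satisfies \eqref{eq:solvehyp} with $E=aZ$, every trial with
$a=a_{\min}$ is accepted, and every $p_k$ satisfies $\|p_k-z_\star\|\le7R$.
\end{proposition}

\subsection{Effective rank and growth of the metric}\label{ssec:growth}

The solver sees the Hessians at $y_k$, while the metric receives those at $p_k$.
The two may differ by order $\lambda$ in all $d$ directions. The shift and the
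positive part in the definition of $Z_i$ discard this difference.

\begin{lemma}\label{lem:growth}
Every completed iteration of a regular run satisfies
\[
\log\det B_{k+1}-\log\det B_k\ \ge\ \frac{\eff(a_kZ)}{33(1+\eta)}.
\]
\end{lemma}

\subsection{Global rates}

\begin{proposition}\label{prop:epoch}
In a regular run, an epoch satisfying \eqref{eq:start} does not abort, and its
output $x$ satisfies $F(x)-F_\star\le\frac18\mu D^2$.
\end{proposition}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold, and let $M\ge L_2$ and
$R\ge\|x^0-x_\star\|$ be positive. Fix $\eps>0$, $\delta\in(0,1)$, and
$b\in\{1,\dots,d\}$. Let $T=\cO(1+(MR^2/\eps)^{2/7})$ and $\Lambda$ be as in
\eqref{eq:params}. With probability at least $1-\delta$, \textsc{DisCan} gives
all agents the same point $\hat x$, and
\[
\|\nabla f(\hat x)\|\le\eps,\qquad f(\hat x)-f(x_\star)\le\tfrac12\eps R.
\]
Every run uses $\cO((T+\sqrt{Td/b})\Lambda^2)$ iterations and
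\[
\cO\bigl((T+d/b)\,\Lambda^9\bigr)
\]
exchanges of at most $bd$ scalars. In particular, $b=\lceil d/T\rceil$ gives
simultaneously
\begin{align*}
&\cO(T\Lambda^2)&&\text{iterations},\\
&\cO(\diam\mathcal G\cdot T\Lambda^9)
=\cO\bigl((1-\rho)^{-1/2}\log(2N)\,T\Lambda^9\bigr)&&\text{neighbor rounds},\\
&\cO\bigl((d^2+dT)\Lambda^9\bigr)&&\text{scalars per link in total}.
\end{align*}
Here $\rho$ is the mixing rate of any matrix as in Lemma~\ref{lem:diam}. All
implied constants are absolute.
\end{theorem}

\begin{corollary}\label{cor:unknown}
Suppose that no bound on $\|x^0-x_\star\|$ is known. With probability at least
$1-\delta$, the agents can still find and certify a point with
$\|\nabla f(\hat x)\|\le\eps$ at $\cO(\Lambda)$ times the costs in
Theorem~\ref{thm:main}, evaluated at
$R=\max\{\sqrt{\eps/M},2\|x^0-x_\star\|\}$.
\end{corollary}

\begin{remark}[The two terms]
In terms of the objective gap $\eps'=\eps R/2$, we have
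$T=\cO(1+(MR^3/\eps')^{2/7})$, the order of the centralized oracle lower
bound~\cite{ass}. The term $d/b$ is the number of exchanges needed to transmit a
single $d\times d$ matrix. We do not prove a communication lower bound. The gain
over earlier methods is in the range $T\ll d$. For $T\ge d$, cutting planes
already give $\tO(d)$ exchanges and $\tO(d^2)$ scalars.
\end{remark}

\begin{remark}[Differences from \textsc{DisGrem}]
Theorem~\ref{thm:main} concerns a new algorithm and makes no claim about
\textsc{DisGrem} itself. Unlike that method, \textsc{DisCan} is randomized, takes
$\eps$ as input, and averages along a tree instead of by gossip. Its constants
and logarithmic powers are large and have not been optimized. We report no
experiments.
\end{remark}

\section{Conclusion and future directions}

For convex local functions with Lipschitz Hessians, the rate $\eps^{-2/7}$ can be
reached over a network with $\tO(d^2+d\eps^{-2/7})$ scalars per link and no
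assumption on the trajectory. A bandwidth limit adds to the number of rounds
instead of multiplying it. Open questions include a finite-precision analysis,
which would also be needed for inexact gossip on changing graphs, smaller
logarithmic factors, and whether the term $d^2$ is necessary at
inverse-polynomial accuracy.

\appendix

\section{Preconditioner maintenance and sketched solves}\label{app:linalg}

\subsection{The subroutine \textsc{Refine}}

Let $E:=P^{-1/2}BP^{-1/2}-I\succeq0$, a distributed matrix. In one pass, agent~1
broadcasts a standard Gaussian matrix $\Omega\in\R^{d\times b}$. The agents then
form
\[
V:=E^q\Omega,\qquad \hat E:=EV(V^\top EV)^\dagger V^\top E,\qquad
P^+:=P^{1/2}(I+\hat E)P^{1/2},
\]
where $\dagger$ denotes the pseudoinverse. If $\det(I+\hat E)<2^b$, they return
$P^+$. Otherwise they make another pass with $P^+$ in place of $P$.

\begin{proof}[Proof of Proposition~\ref{prop:refine}]
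Obtaining $\Omega$, $V$, and $EV$ takes $q+2$ exchanges. We have
$\hat E=E^{1/2}\Pi E^{1/2}$, where $\Pi$ is the orthogonal projector onto the
range of $E^{1/2}V$. Hence $0\preceq\hat E\preceq E$, which gives
$P\preceq P^+\preceq B$. The determinant claim is the stopping rule.

Work in an eigenbasis $u_1,\dots,u_d$ of $E$, write $e_j=e_j(E)$, and let
$\Omega_1$ consist of the first $b$ rows of $\Omega$. By Markov's inequality,
$\|\Omega\|_F^2\le2bd/\delta_0$ except with probability $\delta_0/2$. The
distance from a row of $\Omega_1$ to the span of the other rows is the absolute
value of a standard normal variable. So all these distances are at least
$\delta_0/(2b)$ except with probability $\delta_0/2$. Their reciprocals are the
column norms of $\Omega_1^{-1}$. Thus, with probability at least $1-\delta_0$,
\[
\|\Omega\|\,\|\Omega_1^{-1}\|\le\nu:=3d^{5/2}\delta_0^{-3/2}.
\]
Assume this event. By \eqref{eq:q}, $2^q\ge\sqrt{2d}\,\nu$.

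Suppose first that $e_b>2$. For $c\ne0$ and $w=Vc$,
\[
w^\top(E-I)w=\sum_je_j^{2q}(e_j-1)(\Omega c)_j^2
\ge4^q\|\Omega_1c\|^2-\|\Omega c\|^2>0.
\]
So $V$ has rank $b$, and $w^\top\hat Ew=w^\top Ew>\|w\|^2$ for nonzero $w$ in its
range. Then $\det(I+\hat E)>2^b$, and the pass is not the last.

On a last pass, therefore, $e_b\le2$. Let $e_j>4$, so that $j<b$. There is $c$
with $\Omega c=u_j+w$, where $w$ is supported on indices above $b$ and
$\|w\|\le\nu$. The projector $I-\Pi$ annihilates $E^{q+1/2}(u_j+w)$, so
\[
\|(I-\Pi)E^{1/2}u_j\|\le e_j^{-q}\|E^{q+1/2}w\|\le\sqrt2\,\nu2^{-q}\le d^{-1/2}.
\]
Splitting the spectrum at $4$ gives $\|(I-\Pi)E^{1/2}\|\le1+2=3$. Hence
$E-\hat E\preceq9I$ and $I+E\preceq10(I+\hat E)$, that is, $B\preceq10P^+$.
\end{proof}

\subsection{A sketch with a short description}

Fix an orthogonal $U\in\R^{d\times d}$ whose entries have absolute value at most
$\sqrt{2/d}$, such as the discrete cosine transform. Draw $d$ independent uniform
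signs $\xi$. An \emph{$\ell$-sketch} is a matrix $S\in\R^{d\times\ell}$ whose
transpose consists of $\ell$ rows of $\sqrt{d/\ell}\,U\operatorname{diag}(\xi)$,
sampled uniformly with replacement. It is described by $d+\ell$ scalars.

We use the matrix Bernstein inequality \cite[Theorem~1.4]{tropp}. If $Q_l$ are
independent, centered, symmetric $n\times n$ matrices with $\|Q_l\|\le\theta$ and
$\|\sum_l\mathbb EQ_l^2\|\le\sigma^2$, then
\[
\Pr\Bigl\{\Bigl\|\sum_lQ_l\Bigr\|\ge t\Bigr\}
\le2n\exp\Bigl(-\frac{t^2/2}{\sigma^2+\theta t/3}\Bigr).
\]

\begin{lemma}\label{lem:sketch}
Let $C\in\R^{d\times n}$ satisfy $\tr(C^\top C(I+C^\top C)^{-1})\le\kappa'$. Let
$\beta\ge\log(8dn/\delta_0)$ and $\ell\ge40\kappa'\beta^2$. With probability at
least $1-\delta_0/2$, an $\ell$-sketch satisfies
\[
\tfrac12(I+C^\top C)\preceq I+C^\top SS^\top C\preceq\tfrac32(I+C^\top C).
\]
\end{lemma}

\begin{proof}
Put $\tilde C:=C(I+C^\top C)^{-1/2}$, so that $\|\tilde C\|\le1$ and
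$\|\tilde C\|_F^2\le\kappa'$. Let $\tilde c_l$ be its columns. By Hoeffding's
inequality and a union bound, except with probability
$2dne^{-\beta}\le\delta_0/4$, every entry $(j,l)$ of
$U\operatorname{diag}(\xi)\tilde C$ has square at most
$4\beta\|\tilde c_l\|^2/d$. Every row then has squared norm at most
$4\beta\kappa'/d$.

Condition on such signs. The matrix $\tilde C^\top SS^\top\tilde C$ has mean
$\tilde C^\top\tilde C\preceq I$. It is a sum of $\ell$ independent positive
semidefinite matrices of norm at most
$\theta:=4\beta\kappa'/\ell\le1/(10\beta)$. After centering, Bernstein's
inequality applies with $\sigma^2=\theta$. The deviation from the mean exceeds
$\frac12$ with probability at most
$2ne^{-3/(28\theta)}\le2ne^{-\beta}\le\delta_0/4$. Conjugating by
$(I+C^\top C)^{1/2}$ completes the proof.
\end{proof}

\subsection{The subroutine \textsc{Solve}}

Set $\ell_1:=\lceil40\kappa q^2\rceil$ and $\ell_2:=40\ell_1q^2$. Agent~1
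broadcasts the descriptions of an $\ell_1$-sketch $S_1$ and an independent
$\ell_2$-sketch $S_2$. The agents average the matrices $S_2^\top E_iS_1$ to
obtain $\Xi:=S_2^\top ES_1$. Define
\begin{gather*}
Y:=ES_1,\qquad G:=I+Y^\top Y,\qquad\hat G:=2(I+\Xi^\top\Xi),\\
Q:=\sum_{j=0}^{q-1}(I-\hat G^{-1}G)^j\hat G^{-1},\qquad\Theta:=I-YQY^\top.
\end{gather*}
Of these five matrices only $\hat G$ is formed; the others are applied to
vectors. Starting from $u=0$, the agents repeat
\[
u\gets u+\tfrac1{488}\Theta X(c-Xu)
\]
$q$ times and return $u$.

\begin{proof}[Proof of Proposition~\ref{prop:solve}]
The matrix $\Xi$ has $\cO(\kappa^2q^6)=\cO(bd\Lambda^6)$ entries. Together with
the sketches it takes $\cO(\Lambda^6)$ exchanges. A product of $X$, $Y$, or
$Y^\top$ with a common vector takes one exchange, and there are $\cO(q^2)$ such
products.

Apply Lemma~\ref{lem:sketch} with $\beta=q$, first to $C=E$ with
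$\kappa'=\kappa$, and then to $C=Y$ with $\kappa'=\ell_1$. The first use is valid
because $\tr(E^2(I+E^2)^{-1})\le\eff(E)$. With probability at least $1-\delta_0$,
\[
\tfrac12(I+E^2)\preceq I+YY^\top\preceq\tfrac32(I+E^2),\qquad
G\preceq\hat G\preceq3G.
\]
The matrix $Q=(I-(I-\hat G^{-1}G)^q)G^{-1}$ is symmetric and satisfies
$(1-(2/3)^q)G^{-1}\preceq Q\preceq G^{-1}$. Also
$I-YG^{-1}Y^\top=(I+YY^\top)^{-1}$. Therefore
\[
(I+YY^\top)^{-1}\preceq\Theta\preceq(I+YY^\top)^{-1}+(2/3)^qI
\preceq2(I+YY^\top)^{-1},
\]
where the last step uses $\|I+YY^\top\|\le\frac32(1+\Gamma^2)$ and \eqref{eq:q}.
It follows that $\frac23(I+E^2)^{-1}\preceq\Theta\preceq4(I+E^2)^{-1}$.

By \eqref{eq:solvehyp}, every $w$ satisfies $\|Xw\|\le\|Ew\|+11\|w\|$,
$\|w\|\le\|Xw\|$, and $\|Ew\|\le12\|Xw\|$. Thus $X^2\preceq122(I+E^2)$ and
$I+E^2\preceq145X^2$. Combining these bounds gives
\[
\tfrac1{218}I\preceq X\Theta X\preceq488I.
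\]
Each step multiplies the residual $c-Xu$ by $I-\frac1{488}X\Theta X$, whose norm
is bounded by an absolute constant less than one. After $q$ steps,
$\|c-Xu\|\le\|c\|/(8\Gamma)$. Finally,
$\|u\|\ge\|Xu\|/\Gamma\ge7\|c\|/(8\Gamma)$, which proves the claim.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:diam}]
If $\rho=0$, the graph is complete. Otherwise let $C_n$ be the Chebyshev
polynomial of degree $n$, and put $\pi(t):=C_n(t/\rho)/C_n(1/\rho)$. Then
\[
\|\pi(W)-\tfrac1N\mathbf 1\mathbf 1^\top\|\le1/C_n(1/\rho)
\le2(1+\sqrt{1-\rho})^{-n}.
\]
For some $n=\cO((1-\rho)^{-1/2}\log(2N))$ this is less than $1/N$. All entries of
$\pi(W)$ are then positive, so any two nodes are within distance $n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:minorant}]
After a translation and the subtraction of an affine function, we may assume
$p=0$, $\phi(0)=0$, and $\nabla\phi(0)=0$. Then $\phi\ge0$. Put $\omega:=MR'/2$
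and $w:=\frac12H(H+\omega I)^{-1}u$, and note that $\|u-w\|\le\|u\|\le R'$.
Convexity and the bound $\|\nabla\phi(w)-Hw\|\le\frac M2\|w\|^2$ give
\begin{align*}
\phi(u)&\ge\phi(w)+\ip{\nabla\phi(w)}{u-w}\ge\ip{Hw}{u-w}-\omega\|w\|^2\\
&=\ip{Hw}u-w^\top(H+\omega I)w=\tfrac14u^\top H^2(H+\omega I)^{-1}u.
\end{align*}
For $R'=7R$ we have $4(H+\omega I)=4H+14MR\,I\preceq T(H+hI)$. These matrices
commute with $H$, so the second claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:newton}]
Put $\zeta:=(B+aH)s+a\nabla F(y_k)$. The residual test says that
$\|\zeta\|_{P^{-1}}\le\frac14\|s\|_P$. Since $P\preceq B$, it implies
$\|\zeta\|_{B^{-1}}\le\frac14\|s\|_B$.

(i) Let $s^\circ(a):=-a(B+aH)^{-1}\nabla F(y_k)$. Then
$\|s-s^\circ(a)\|_B\le\|\zeta\|_{B^{-1}}$, and so
\[
\tfrac34\|s\|_B\le\|s^\circ(a)\|_B\le\tfrac54\|s\|_B.
\]
In an eigenbasis of $B^{-1/2}HB^{-1/2}$, with eigenvalues $e\ge0$, the
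coordinates of $B^{1/2}s^\circ(a)$ are those of $-B^{-1/2}\nabla F(y_k)$
multiplied by $a/(1+ae)$. Hence
$\|s^\circ(a)\|_B\le a\|\nabla F(y_k)\|_{B^{-1}}$ and
$\|s^\circ(2a)\|_B\le2\|s^\circ(a)\|_B$. Both claims follow.

(ii) Write $g=\nabla F(y_k)+Hs+\zeta'$. By \eqref{eq:facts},
$\|\zeta'\|\le\frac M2\|s\|^2\le\frac\lambda4\|s\|$. Since $B\succeq\lambda I$,
this gives $\|\zeta'\|_{B^{-1}}\le\frac14\|s\|_B$. Therefore
\[
\|ag+Bs\|_{B^{-1}}=\|\zeta+a\zeta'\|_{B^{-1}}\le\tfrac12\|s\|_B.
\]
Squaring and rearranging proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
Strong convexity and \eqref{eq:start} give $\|x_0-z_\star\|\le D$. We argue by
induction on $k$. Since $v_0=x_0$, inequality \eqref{eq:potential} and the bound
on $B_k$ hold at $k=0$. Assume that they hold at $k$, that the other claims hold
for all earlier iterations, and that iteration $k<k_{\max}$ has completed
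step~(A).

\smallskip\noindent\textbf{Step 1: the extrapolated point is bounded.}
Since $A_k\ge T$ and $B_k\succeq\lambda I$, inequality \eqref{eq:potential} puts
both $x_k$ and $v_k$ within $\sqrt3D$ of $z_\star$. In particular
$\|x_0-v_k\|\le3D$. Each update in step~(B) multiplies $z-v_k$ by
$I-\frac1{10}P^{-1}B_k$. By \eqref{eq:PB}, this contracts the $B_k$-norm by the
factor $0.9$. By \eqref{eq:q},
\begin{equation}\label{eq:verr}
\|\tilde v_k-v_k\|_{B_k}^2\le0.81^q\cdot9\Gamma\lambda D^2
\le\lambda D^2/k_{\max}.
\end{equation}
Hence $\|\tilde v_k-v_k\|\le D$ and $\|y_k-z_\star\|\le3D\le6R$. By
\eqref{eq:facts}, $H\preceq3LI$ and $\|\nabla F(y_k)\|\le18LR$.

\smallskip\noindent\textbf{Step 2: the trials are well posed.}
Let $X_i:=P^{-1/2}(H_i-\lambda I)P^{-1/2}$, so that $Z_i=(X_i)_+$. From
$X_i\succeq-\lambda P^{-1}\succeq-I$ we get $0\preceq Z_i-X_i\preceq I$.
Consequently
\[
-I\preceq P^{-1/2}HP^{-1/2}-Z\preceq I.
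\]
With \eqref{eq:PB}, this gives $0\preceq X-aZ\preceq11I$ for $0<a\le1$. Next,
$\lambda\ge4\eps/R$ and $LR/\eps\ge1$, so
$I\preceq X\preceq(10+3L/\lambda)I\preceq\Gamma I$. This proves
\eqref{eq:solvehyp}, and the case $a=1$ gives $\|Z\|\le\Gamma$.

For $a=a_{\min}$ we have $\eff(aZ)\le da^2\Gamma^2\le1\le\kappa$. The run is
regular, so the residual test is passed. Since $a\le\eps/(72LR)$ and
$\lambda\ge\eps T^2/(4R)$, Lemma~\ref{lem:newton}(i) gives
\[
\|s(a)\|\le\frac{4a}{3\lambda}\|\nabla F(y_k)\|\le\frac{24aLR}\lambda
\le\frac{4R}{3T^2}\le r.
\]
So this trial is accepted, and $\|p_k-z_\star\|\le6R+r\le7R$.

We have $\cK(H')\preceq H'$ for all $H'\succeq0$, so $K_l\preceq3LI$ for
$l\le k$. Also $\sum_{l\le k}a_l\le12T$. Thus
$B_{k+1}\preceq(\lambda+36TL)I\preceq\Gamma\lambda I$.

\smallskip\noindent\textbf{Step 3: one step of the estimate sequence.}
Write $a=a_k$, $B=B_k$, $g=\nabla F(p_k)$, and $\psi_k^\star=\min\psi_k$. Then
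$\psi_k(z)=\psi_k^\star+\frac1T\|z-v_k\|_B^2$. Dropping the new quadratic term in
$\psi_{k+1}$ and minimizing gives
\[
\psi_{k+1}^\star\ge\psi_k^\star+aF(p_k)+a\ip g{v_k-p_k}
-\tfrac T4a^2\|g\|_{B^{-1}}^2.
\]
The point $x_{k+1}$ is a convex combination of $x_k$ and $p_k$. By convexity,
\begin{align*}
A_{k+1}F(x_{k+1})&\le A_kF(x_k)+aF(p_k)+aA_k\bigl(F(p_k)-F(x_k)\bigr)\\
&\le A_kF(x_k)+aF(p_k)+aA_k\ip g{p_k-x_k}.
\end{align*}
Put $\Delta_k:=\psi_k^\star-A_kF(x_k)+TF(x_0)$, so that $\Delta_0=0$. Subtract
the two displays and use $(A_k+1)y_k=A_kx_k+\tilde v_k$ to get
\[
\Delta_{k+1}-\Delta_k\ge-a(A_k+1)\ip g{s_k}+a\ip g{v_k-\tilde v_k}
-\tfrac T4a^2\|g\|_{B^{-1}}^2.
\]
By Lemma~\ref{lem:newton}(ii) and $A_k\ge T$, the first term is at least
$\frac T2a^2\|g\|_{B^{-1}}^2+\frac{3T}8\|s_k\|_B^2$. By Young's inequality, the
second is at least
$-\frac T4a^2\|g\|_{B^{-1}}^2-\frac1T\|v_k-\tilde v_k\|_B^2$. The gradient terms
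cancel. Summing over iterations $0,\dots,k$ and using \eqref{eq:verr}, we obtain
\begin{equation}\label{eq:Delta}
\Delta_{k+1}\ge\frac{3T}8\sum_{l\le k}\|s_l\|_{B_l}^2-\frac{\lambda D^2}T.
\end{equation}

\smallskip\noindent\textbf{Step 4: evaluation at the minimizer.}
Every $p_l$ with $l\le k$ is within $7R$ of $z_\star$. Lemma~\ref{lem:minorant},
applied to each $F_i$ at each $p_l$, therefore gives
\[
\psi_{k+1}^\star+\tfrac1T\|z_\star-v_{k+1}\|_{B_{k+1}}^2=\psi_{k+1}(z_\star)
\le\frac{\lambda D^2}T+(A_{k+1}-T)F_\star.
\]
By \eqref{eq:Delta}, the left side of \eqref{eq:potential} at index $k+1$ is then
at most $T(F(x_0)-F_\star)+2\lambda D^2/T\le\frac32T\mu D^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Write $a=a_k$. The function $\chi(t):=t^2/(t+\eta)$ is convex and increasing on
$[0,\infty)$, and it satisfies
\begin{equation}\label{eq:chi}
\min\{1,a^2t^2\}\le a(1+\eta)\chi(t),\qquad
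\chi(t+1)\le2\chi(t)+\frac2{1+\eta}.
\end{equation}
For the first inequality, use $a(t+\eta)\le1+\eta$ if $at\le1$, and
$(1+\eta)t\ge t+\eta$ if $at>1$. The second follows from $(t+1)^2\le2t^2+2$.
Define
\[
Y_i:=P^{-1/2}\nabla^2F_i(p_k)P^{-1/2},\qquad \Sigma:=a\cdot\avg\chi(Y_i),\qquad
\sigma:=\sum_j\min\{1,e_j(\Sigma)\}.
\]

\smallskip\noindent\textbf{Step 1: the log-determinant grows by at least $\sigma/11$.}
Let $H'=\nabla^2F_i(p_k)$. Since $\eta P\succeq hI$,
\[
\chi(Y_i)=P^{-1/2}H'(H'+\eta P)^{-1}H'P^{-1/2}\preceq P^{-1/2}K_{i,k}P^{-1/2}.
\]
So $\Sigma\preceq P^{-1/2}(B_{k+1}-B_k)P^{-1/2}$. By $B_k\preceq10P$ and the
Courant--Fischer theorem, the $j$th eigenvalue of
$B_k^{-1/2}(B_{k+1}-B_k)B_k^{-1/2}$ is at least $e_j(\Sigma)/10$. Hence
\[
\log\det B_{k+1}-\log\det B_k\ge\sum_j\log\bigl(1+\tfrac1{10}e_j(\Sigma)\bigr)
\ge\frac\sigma{11}.
\]

\smallskip\noindent\textbf{Step 2: $\eff(aZ)\le3(1+\eta)\sigma$.}
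Let $n$ be the number of eigenvalues of $\Sigma$ greater than $1$. The claim is
trivial if $n=d$. Otherwise let the columns of $V\in\R^{d\times(d-n)}$ be
orthonormal eigenvectors for the remaining eigenvalues. Write
$A^V:=V^\top AV$, so that $\sigma=n+\tr\Sigma^V$. Cauchy interlacing states that
$e_{j+n}(A)\le e_j(A^V)\le e_j(A)$ for symmetric $A$.

Since $M\|s_k\|\le\lambda$, the matrix $X_i=P^{-1/2}(H_i-\lambda I)P^{-1/2}$
satisfies $-I\preceq X_i\preceq Y_i$. As $Z_i=(X_i)_+$ and $Y_i\succeq0$, it
follows that $Z_i\preceq Y_i+I$ and that $e_j(Z_i)\le e_j(Y_i)$ for all $j$.
Consequently
\[
e_j(Z_i^V)\le e_j(Y_i^V)+1,\qquad
e_{j+n}(Z_i^V)\le e_{j+n}(Z_i)\le e_{j+n}(Y_i)\le e_j(Y_i^V).
\]
Use the first bound for the eigenvalues of $Z_i^V$ with index at most $n$, and
the second for the rest. With \eqref{eq:chi}, this gives
\[
\tr\chi(Z_i^V)\le3\tr\chi(Y_i^V)+\frac{2n}{1+\eta}
\le3\tr\bigl(\chi(Y_i)^V\bigr)+\frac{2n}{1+\eta}.
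\]
The last step is Jensen's inequality $\chi(w^\top Y_iw)\le w^\top\chi(Y_i)w$,
summed over $w=Vw'$ for an orthonormal eigenbasis $w'$ of $Y_i^V$. In the same
way, Jensen's inequality in an eigenbasis of $Z^V$ gives
$\tr\chi(Z^V)\le\avg\tr\chi(Z_i^V)$. By interlacing and \eqref{eq:chi},
\begin{align*}
\eff(aZ)&\le n+\eff(aZ^V)\le n+a(1+\eta)\tr\chi(Z^V)\\
&\le3n+3(1+\eta)\tr\Sigma^V\le3(1+\eta)\sigma.
\end{align*}
The two steps together prove the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:epoch}]
By Proposition~\ref{prop:descent}, the first trial is always accepted. Every
completed iteration is of one of three kinds.

\emph{Full steps}, with $a_k=1$. There are at most $11T$ of these, because
$A_0=T$ and the epoch ends once $A_k\ge12T$.

\emph{Long steps}, where the trial $2a_k$ passes the residual test and fails the
length test. By Lemma~\ref{lem:newton}(i),
$\|s_k\|_{B_k}^2\ge0.09\lambda r^2=0.045\mu R^2/T$. By \eqref{eq:potential},
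$\sum_k\|s_k\|_{B_k}^2\le4\mu D^2\le16\mu R^2$. So there are at most $356T$ long
steps.

\emph{Stiff steps}, where the trial $2a_k$ fails the residual test. The run is
regular and \eqref{eq:solvehyp} holds, so $\eff(2a_kZ)>\kappa$. Hence
$\eff(a_kZ)>\kappa/4$. Since $1+\eta\le8\sqrt T$, Lemma~\ref{lem:growth} shows
that $\log\det B_k$ grows by at least $\kappa/(1056\sqrt T)$. The matrices $B_k$
are nondecreasing and lie between $\lambda I$ and $\Gamma\lambda I$, so the total
growth is at most $d\log\Gamma$. There are thus at most
$1056\sqrt{Td/b}\,\log\Gamma$ stiff steps.

The three counts sum to less than $k_{\max}$. Each call of \textsc{Refine} has
one last pass. Every other pass multiplies $\det P$ by at least $2^b$, while
$\lambda I\preceq P\preceq\Gamma\lambda I$. So there are at most
$(d/b)\log_2\Gamma$ other passes, and the epoch does not abort. At its end
$A_k\ge12T$, and \eqref{eq:potential} gives $F(x_k)-F_\star\le\frac18\mu D^2$.
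\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: every epoch starts correctly.}
Consider a regular run. Let $F^j$ be the objective of epoch $j$, and let $z^j$ be
its minimizer. For $j=0$,
\[
F^0(x^0)-F^0(z^0)\le f(x^0)-f(x_\star)\le\tfrac12LR^2\le\tfrac12\mu_0R^2,
\]
so \eqref{eq:start} holds with $D=2R$. Suppose it holds with $D=2R$ for some
$j<J$. Then $\mu_j=2\mu_{j+1}$ and $F^{j+1}\le F^j$. By \eqref{eq:facts},
$F^j(z^j)\le F^j(z^{j+1})\le F^{j+1}(z^{j+1})+\frac12\mu_{j+1}R^2$.
Proposition~\ref{prop:epoch} therefore gives
\[
F^{j+1}(x^{j+1})-F^{j+1}(z^{j+1})\le\tfrac12\mu_jR^2+\tfrac12\mu_{j+1}R^2
\le\tfrac12\mu_{j+1}(2R)^2.
\]
So \eqref{eq:start} holds with $D=2R$ for all $j\le J$. The epochs
$J,\dots,2J$ share one objective $F$, and each of them halves $D$ by
Proposition~\ref{prop:epoch}.

\smallskip\noindent\textbf{Step 2: accuracy.}
The output satisfies $F(\hat x)-F_\star\le\frac12\mu_\star(2^{-J}R)^2$. Hence
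$\|\hat x-z_\star\|\le2^{-J}R\le\mu_\star R/L$. Since
$\nabla f(z_\star)=-\mu_\star(z_\star-x^0)$,
\[
\|\nabla f(\hat x)\|\le\mu_\star R+L\|\hat x-z_\star\|\le2\mu_\star R=\eps.
\]
Moreover,
$f(\hat x)\le F(\hat x)\le F(x_\star)+\frac12\mu_\star R^2\le f(x_\star)+\frac12\eps R$.

\smallskip\noindent\textbf{Step 3: cost.}
In any run there are $\cO(\Lambda)$ epochs. The abort rule limits each to
$k_{\max}=\cO((T+\sqrt{Td/b})\Lambda)$ iterations. By Section~\ref{ssec:cost}, an
epoch takes $\cO(k_{\max}\Lambda^7+(d/b)\Lambda^2)$ exchanges. Since
$\sqrt{Td/b}\le T+d/b$, the total is $\cO((T+d/b)\Lambda^9)$.

For $b=\lceil d/T\rceil$ we have $d/b\le T$ and $bd\le d^2/T+d$. An exchange
takes at most $2\diam\mathcal G$ rounds and $2bd$ scalars per link. Together with
Lemma~\ref{lem:diam}, this gives the last three bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unknown}]
Run \textsc{DisCan} with $R_j:=2^j\sqrt{\eps/M}$ for $j=0,1,\dots$. After each
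run that does not abort, compute $\nabla f(\hat x)$ by one exchange, and stop if
its norm is at most $\eps$. The relations $\lambda I\preceq P\preceq B_k$ hold
whether or not $R_j$ is valid, so all operations are defined. The abort rule
enforces the cost bounds in either case.

Let $j$ be the first index with $R_j\ge\|x^0-x_\star\|$. If run $j$ is reached,
it succeeds with probability at least $1-\delta$. For the $R$ in the statement,
we have $R_j\le R$ and $4^j\le MR^2/\eps\le\Gamma$. So there are $\cO(\Lambda)$
runs up to this one. The claim follows because $T$ and $\Lambda$ are
nondecreasing in $R$.
\end{proof}

\end{document}
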